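# Universal Scaffolding Sets: Multi-calibration on Random Halfspaces Is an Optimal Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of sets is *scaffolding* if every predictor that is multi-calibrated on it is close to the true probabilities. Existing constructions first learn a representation of the data, and need assumptions on the input distribution to do so. We determine, up to a polynomial, the cost of scaffolding under arbitrary input distributions when the truth is any given Lipschitz function of a few linear features. The cost is the least weight of a polynomial satisfying a one-sided inequality. It is attained by random halfspaces drawn without looking at the data. If the model is allowed to hold on a subpopulation, with constant risk elsewhere, the same quantity is a lower bound for *every* learning algorithm: unconditionally for statistical queries, and in general under the Learning with Errors assumption. In this setting, learning a representation saves at most a polynomial over multi-calibrating on an untrained layer. As applications, we characterize the semialgebraic models that are learnable in polynomial time, and show that every fixed semialgebraic architecture has scaffolding of quasi-polynomial size.

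## 1 Introduction

A risk predictor assigns each individual $x$ a number $\hat p(x)$, meant to approximate the probability $p^*(x)$ of a positive outcome. Since $p^*(x)$ is never observed, predictors are held to conditions that can be checked. Multi-calibration [HKRR] is one such condition. It asks that, within each set of a collection $\mathcal S$, the individuals who receive score $v$ have average outcome $v$.

Burhanpurkar, Deng, Dwork and Zhang [BDDZ] asked when a small collection $\mathcal S$ can force a multi-calibrated predictor to be *correct*. They called such a collection scaffolding. They considered a truth $p^*=w\circ h$, where $h$ is an $r$-dimensional representation; we call $w$ the *head*. Their sets are the cells of a grid on a learned approximation to $h$. They obtain this approximation when $h$ is linear, the inputs are symmetric or Gaussian, and suitable non-degeneracy conditions hold.

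This leaves three questions. What can be done for an arbitrary population? How small can scaffolding be for a given head? And, as they ask themselves, how does going through multi-calibration compare with learning $p^*$ directly?

One quantity answers all three. Call a polynomial $P$ a *certificate* for the level $v$ if
$$(w(z)-v)\,P(z)\ \ge\ |w(z)-v|-\varepsilon\qquad\text{for all }z\in[-1,1]^r .$$
A certificate need not approximate $w$. It only has to indicate on which side of $v$ the truth lies, and to be small where it errs. Let $\Gamma$ be the least coefficient weight at which every level has a certificate (Definition 4).

**Our Contributions.**

1. *One construction for all heads.* A collection of $\mathrm{poly}(\Gamma)$ random halfspaces is scaffolding, with calibration tolerance $1/\mathrm{poly}(\Gamma)$. The same collection works for all heads of that weight, all linear representations and all input distributions (Theorem 1). Here and in the next item we suppress factors that do not depend on the shape of the head.

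2. *Optimality for each head.* This is our main result (Theorem 3). For every Lipschitz head, no fixed collection does better than $\Gamma^{1/4}$. If the head governs a subpopulation and the risk is constant elsewhere, no statistical query algorithm does better either. Under Learning with Errors (LWE), neither does any other algorithm.

3. *Any learner implies scaffolding.* Take a network with arbitrary Lipschitz activations and add $2r+2$ ReLUs in a prescribed way. If some algorithm learns the enlarged network in time $T$ under all input distributions, then, assuming LWE, $\mathrm{poly}(d,T)$ random halfspaces are scaffolding for the original network (Corollary 8). For fixed $r$, the accuracy changes only by a factor $\mathrm{polylog}\,T$.

4. *Which models are easy.* Assuming LWE, a Lipschitz semialgebraic head is learnable in polynomial time exactly when its level sets can be separated by polynomials of bounded degree (Corollary 9). Every fixed semialgebraic architecture has scaffolding of size $\mathrm{poly}(d)\exp(\mathrm{polylog}(1/\varepsilon))$ (Corollary 10). This includes architectures with gating, pooling and layer normalization.

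All the results assume that the model is correctly specified. The lower bounds against data-dependent algorithms use the constant-risk part of the population, or equivalently the extra ReLUs. We do not claim them without it.

### 1.1 Additional Related Work

Globus-Harris et al. [GHKRS] showed that, for a given distribution and class of tests, multi-calibration implies Bayes optimality exactly when a weak learning condition holds. Certificates are a distribution-free dual of that condition. Their exact, finite version is Ostrovsky's criterion for separable securities [Ost]. Kalai [Kal] learns Lipschitz functions whose level sets are halfspaces, which corresponds to certificates of degree one. The step from a certificate to accuracy is thus a known idea. What is new is that polynomial certificates are *necessary* for efficient learning.

The best general distribution-free algorithms that we know of for these models use kernels [GKKT, GK]. They need uniform polynomial approximation, up to a monotone link, and take time exponential in $1/\varepsilon$ for a fixed number of hidden ReLUs. Linear regression on random features cannot efficiently fit even one ReLU [YS]. Rational approximation [New] is far more efficient for ReLU networks [Tel], and yields algorithms for noiseless intersections of halfspaces with a margin [BRS, KS]. We use it in Section 4.2, where random outcomes require a further argument.

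Function-by-function characterizations of statistical query complexity are known for fixed input distributions. Examples are agnostic learning [DFTWW, DKPZ] and Gaussian index models [DPLB, DIKR]; see [DKM] for recent algorithms under log-concave inputs. Our bound for fixed collections is in the spirit of the results on threshold weight in [Fel, She]. We know of no earlier characterization for index models that is distribution-free and holds against all algorithms.

Our reduction lifts LWE samples to Gaussians as in Gupte, Vafa and Vaikuntanathan [GVV]. It mixes hidden lattices of different spacings, an idea that Diakonikolas et al. [DKMR] used to produce one particular hard distribution. We mix over random $r$-dimensional lattices, in a way that turns *any* obstruction to a certificate into a hard instance.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $Q=[-1,1]^r$. Throughout, $0<\varepsilon\le1/2$ and $R\ge2$. Lipschitz constants of heads are at least $1$ and refer to $\|\cdot\|_\infty$. Implied constants are absolute unless we say otherwise.

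For a polynomial $P(z)=\sum_aP_az^a$ and $\lambda\ge1$, put
$$\|P\|_\lambda=\sum_a|P_a|\,\lambda^{|a|}.$$
On $Q$ we have $|P|\le\|P\|_1$, and
$$\text{the terms of degree greater than }k\text{ contribute at most }\|P\|_R\,R^{-k-1}.\tag{1}$$

**Data Generation Model.** Samples are pairs $(X,Y)\in\mathcal X\times\{0,1\}$, and $p^*(X)=\mathbb E[Y\mid X]$.

**Definition 1.** Let $w:Q\to[0,1]$ be continuous. A distribution belongs to $\mathcal M(w,R)$ if there are a number $v_0\in[0,1]$ and a matrix $W\in\mathbb R^{r\times d}$, with rows of norm at most $R^2$, such that almost surely one of the following holds:

- $WX\in Q$ and $p^*(X)=w(WX)$ (the *group*);
- $\|WX\|_\infty\ge R$ and $p^*(X)=v_0$ (the *background*).

The group must have probability $\mu\ge R^{-r}$. The distribution is *plain* if $\mu=1$. A predictor $\hat p:\mathcal X\to[0,1]$ is *$\varepsilon$-accurate* if $\mathbb E|\hat p(X)-p^*(X)|\le\varepsilon\mu$.

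Nothing else is assumed about $X$. In particular, if $p^*(x)=w(Wx)$ and the rows of $W$ have norm at most $1$, then every input distribution gives a plain member of $\mathcal M(w,R)$. Accuracy is measured relative to $\mu$, so a predictor cannot succeed by ignoring the group.

### 2.2 Multi-calibration

**Definition 2.** A predictor $\hat p$ is *$\alpha$-multi-calibrated* with respect to $\mathcal S$ if, for all $S\in\mathcal S$,
$$\mathbb E\,\Big|\,\mathbb E\big[(Y-\hat p(X))\,\mathbf 1_S(X)\ \big|\ \hat p(X)\big]\Big|\le\alpha .$$

The definition in [BDDZ] implies this one, so our positive results apply to it as well. The algorithm of [HKRR] meets Definition 2 with $\mathrm{poly}(|\mathcal S|,1/\alpha)$ steps and samples, and it uses only statistical queries. A *statistical query* of tolerance $t$ returns $\mathbb E\,q(X,Y)\pm t$ for a chosen function $q$ with values in $[-1,1]$.

### 2.3 Problem setup

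**Definition 3.** A collection $\mathcal S$ is *$(\alpha,\varepsilon)$-scaffolding* for a family of distributions if, under each of them, every $\alpha$-multi-calibrated predictor is $\varepsilon$-accurate.

The cost of multi-calibrating depends on both $|\mathcal S|$ and $1/\alpha$, so we count both.

**Definition 4.** An *$\varepsilon$-certificate* for $f:Q\to\mathbb R$ is a polynomial $P$ with $fP\ge|f|-\varepsilon$ on $Q$. The *scaffolding weight* of $w$ is
$$\Gamma(w,\varepsilon,R)=\sup_{v\in[0,1]}\ \inf\big\{\|P\|_R:\ P\text{ is an }\varepsilon\text{-certificate for }w-v\big\}.$$

If $|P_0-w|\le\varepsilon$ on $Q$, then $(P_0-v)/\varepsilon$ is a certificate for $f=w-v$, because $f^2/\varepsilon-|f|\ge|f|-\varepsilon$. Certificates can be much simpler than approximations. For $w(z)=|z|$, the quadratic $(z^2-v^2)/\varepsilon^2$ is a certificate, while uniform approximation needs degree $\Omega(1/\varepsilon)$.

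## 3 Main Results

### 3.1 The Random Scaffolding Algorithm and its Properties

#### 3.1.1 Algorithm Description

The sets are the activation regions of an untrained layer of neurons.

> **Algorithm 1: Random Scaffolding**
>
> **Input:** the dimension $d$ and an integer $B$.
>
> **Step 1:** Draw $g_1,\dots,g_B$ independently from $N(0,I_d)$.
>
> **Step 2:** For each $k\le B$ and each integer $|t|\le B^2$, let $S_{k,t}=\{x\in\mathcal X: g_k\cdot x\ge t/B\}$.
>
> **Step 3:** Output the collection $\mathcal S$ consisting of these sets and $\mathcal X$.

Thus $|\mathcal S|\le4B^3$.

#### 3.1.2 Accuracy Analysis

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $M\ge4$ and $B=\lceil M^{C_1}\rceil$. With probability at least $1-1/M$, the output of Algorithm 1 is $(B^{-5},2\varepsilon)$-scaffolding for $\mathcal M(w,R)$, simultaneously for all $r,w,R,\varepsilon$ such that*
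$$\Gamma(w,\varepsilon,R)<M\qquad\text{and}\qquad dR^r/\varepsilon\le M .$$

Multi-calibrating on these sets therefore learns $\mathcal M(w,R)$ in time $M^{O(1)}$, without knowledge of $w$, $W$ or $r$. The proof writes the certificate for level $v$ as a combination of the sets. Among individuals who receive score $v$, multi-calibration then makes $p^*-v$ nearly uncorrelated with the certificate, and so $|p^*-v|$ must be small on average.

We need the following lemma, proved in the appendix.

**Lemma 2.** *There is an absolute constant $C_2$ such that the following holds with probability at least $1-e^{-G}$ whenever $G\ge\max(1,\log d)$ and $B\ge e^{C_2G}$. For every unit vector $u$ and integer $0\le j\le G$, there are coefficients $|c_S|\le e^{O(G)}$ with*
$$\sup_{x\in\mathcal X}\Big|(u\cdot x)^j-\sum_{S\in\mathcal S}c_S\mathbf 1_S(x)\Big|\le e^{-G}.$$

*Proof of Theorem 1.* Fix a distribution in $\mathcal M(w,R)$ and a level $v$. Let $N$ be the least integer with $R^N\ge M^4$. Then $R^N\le M^5$ and $N=O(\log M)$.

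Take a certificate for $w-v$ of weight at most $M$, and let $P$ be its part of degree at most $N$. By (1), this changes it by at most $M^{-3}$ on $Q$. To cover the background, put
$$\tilde P(z)=P(z)+\operatorname{sign}(v_0-v)\sum_{i=1}^r(z_i^2/R)^N .$$
On $Q$ the sum is at most $rM^{-4}\le M^{-3}$. If $\|z\|_\infty=t\ge R$, the sum is at least $t^N$, while $|P(z)|\le M(t/R)^N\le t^N-1$. So at every point $x$ of the group or the background,
$$(p^*(x)-v)\,\tilde P(Wx)\ \ge\ |p^*(x)-v|-\varepsilon\,\mathbf 1\{Wx\in Q\}-2M^{-3}.\tag{2}$$

The function $\tilde P(Wx)$ is a combination of products of at most $2N$ unit linear forms. Its total absolute weight is at most $(M+r)R^{4N}=M^{O(1)}$. By the polarization identity
$$\prod_{i=1}^j(u_i\cdot x)=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big(\sum_i\sigma_iu_i\cdot x\Big)^j,$$
each product is a combination of powers of unit linear forms, of total weight at most $j^j/j!\le e^j$.

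Apply Lemma 2 with $G$ a sufficiently large absolute multiple of $\log M$, and then choose $C_1$ large. We find that $\tilde P(Wx)$ is uniformly within $M^{-3}$ of a sum $\sum_Sc_S\mathbf 1_S(x)$ with $|c_S|\le B$. Now take the expectation of (2) conditional on $\hat p(X)=v$:
$$\mathbb E\big[|p^*-v|\ \big|\ \hat p=v\big]\le\varepsilon\,\mathbb P(WX\in Q\mid\hat p=v)+3M^{-3}+B\sum_{S\in\mathcal S}\big|\mathbb E[(Y-v)\mathbf 1_S\mid\hat p=v]\big| .$$
If $\hat p$ is $B^{-5}$-multi-calibrated, averaging over $v$ gives
$$\mathbb E|p^*-\hat p|\le\varepsilon\mu+3M^{-3}+4/B .$$
This is at most $2\varepsilon\mu$, because $\varepsilon\mu\ge1/M$. ∎

*Remark.* Because the input distribution is arbitrary, $x$ may itself be the normalized output of an intermediate layer of a trained network. The number of sets is then polynomial in the width of that layer, whereas a grid on the layer has exponentially many cells.

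### 3.2 Optimality

The last part of the next theorem uses the subexponential hardness of LWE with subexponential modulus-to-noise ratio. We state it for sign secrets. This form follows from the one with uniform secrets by [GKPV].

**Assumption (LWE).** There is $c_0>0$ such that for all large $m$ there are a modulus $q\in[2^{m^{c_0}},2^m]$ and a distribution of integer errors $|e|\le q\,2^{-m^{c_0}}$ with the following property. For a uniform secret $s\in\{\pm1\}^m$, no circuit of size $2^{m^{c_0}}$ distinguishes samples $(a,\,a\cdot s+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^m$, from uniform samples with advantage $1/10$.

Running time means bit complexity, and also bounds the time to evaluate the output. A learner must succeed with probability $2/3$ on every distribution in the family. It may depend on $w$ and may output any predictor.

**Theorem 3.** *There are constants $C$ and $T_0$ with the following property. Let $w:Q\to[0,1]$ be any $L$-Lipschitz function, and let $T\ge T_0$ satisfy*
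$$LR^r/\varepsilon\le T<\Gamma(w,\varepsilon,R)^{1/4}\qquad\text{and}\qquad(\log T)^C\le\min(d,R).$$

*(a) No collection of at most $T$ sets is $(1/T,\varepsilon/4)$-scaffolding for $\mathcal M(w,R)$, or even for its plain members.*

*(b) No algorithm making $T$ statistical queries of tolerance $1/T$ learns $\mathcal M(w,R)$ to accuracy $\varepsilon/4$.*

*(c) Under LWE, no algorithm running in time $T$ learns $\mathcal M(w,R)$ to accuracy $\varepsilon/4$.*

*The hard distributions in (b) and (c) have $\mu\ge(\log T)^{-Cr}$. The constants are absolute in (a) and (b), and depend only on the assumption in (c).*

Part (c) applies in particular to any procedure that learns a representation, builds sets from it, and multi-calibrates.

The proof starts from duality. If some level $v$ has no light certificate, then under some distribution $\nu$ on $Q$ the function $w-v$ is large but nearly orthogonal to all light polynomials. We cannot simply plant $\nu$ in a hidden subspace, since the inputs alone might reveal that subspace. Instead we shift a sample of $\nu$ by a point of a random lattice. A shift by the origin leaves the sample intact, and this gives the group. Any other shift smooths the sample so much that only light polynomials of it matter. The label then has mean $v$, and this gives the background. LWE makes the whole mixture look Gaussian.

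**Lemma 4.** *Let $f:Q\to[-1,1]$ be continuous. Suppose $f$ has no $\varepsilon$-certificate with degree at most $k$ and $\|P\|_\lambda\le M$. Then there is a probability measure $\nu$ on $Q$ with $\mathbb E_\nu|f|>\varepsilon$ and*
$$|\mathbb E_\nu[fP]|\le\|P\|_\lambda/M\qquad\text{whenever }\deg P\le k.$$

*Proof.* The polynomials in the hypothesis form a compact convex set, on which $\min_P\max_\nu\mathbb E_\nu[|f|-fP]>\varepsilon$. By the minimax theorem, some $\nu$ satisfies
$$\mathbb E_\nu|f|-M\sup\big\{|\mathbb E_\nu[fP]|:\ \deg P\le k,\ \|P\|_\lambda\le1\big\}>\varepsilon .$$
Both claims follow, since $|f|\le1$. ∎

We now fix parameters. Let $C_0=5$ for (a) and (b), and $C_0=\max(5,2/c_0)$ for (c). Set $C=7C_0$ and
$$n=\lceil(\log T)^{C_0}\rceil,\qquad\delta=T^{-4},\qquad\tau=\frac1{Rn^3},\qquad\beta=\frac{\delta\tau}{4L}.$$
Asymptotic notation refers to $T\to\infty$. The hypotheses of Theorem 3 give
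$$n^6\le\min(d,R),\qquad r\le\log T\le n^{1/5},\qquad n^{6r}\le\varepsilon T,\qquad(2\beta)^{-r}\le T^{6r}\le e^{6n^{2/5}}.\tag{3}$$

Let $\mathbb T=\mathbb R/\mathbb Z$. Let $\chi$ be the density on $\mathbb T^r$ of a uniform point of $[-\beta,\beta]^r$, also regarded as a periodic function on $\mathbb R^r$. Let $U_0$ be the uniform distribution on matrices $A\in\mathbb T^{r\times n}$. For $s\in\Sigma=\{\pm1\}^{n-1}\times\{1\}$, let $U_s$ be the distribution with density $\chi(As)$.

**Lemma 5.** *There are a level $v$, a randomized map $\Phi:\mathbb T^{r\times n}\to\mathcal X\times\{0,1\}$, and distributions $\mathcal D_0$ and $\mathcal D_s$ $(s\in\Sigma)$ such that:*

1. *$\Phi(U_0)$ is within total variation distance $T^{-3}$ of $\mathcal D_0$, and $\Phi(U_s)$ is within $T^{-3}$ of $\mathcal D_s$.*
2. *Under $\mathcal D_0$, the label has mean $v$ and is independent of the input.*
3. *Each $\mathcal D_s$ lies in $\mathcal M(w,R)$, with $v_0=v$, $\ \mu\ge n^{-2r}$ and $\mathbb E|p^*-v|\ge0.9\,\varepsilon\mu$.*

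*Proof.* Since $\Gamma>1/\delta$, Lemma 4 gives a level $v$ and a measure $\nu$ such that $f=w-v$ satisfies
$$\mathbb E_\nu|f|>\varepsilon,\qquad|\mathbb E_\nu[fP]|\le\delta\|P\|_R\quad\text{whenever }\deg P<n.\tag{4}$$

*The random lattice.* Let $\pi$ be the law of the $r\times r$ matrix $V=I+E$, where the entries of $E$ are independent and each is a sum of $n+2$ independent uniform variables on $[-n^{-2},n^{-2}]$. These entries are at most $2/n$ in absolute value. So $\det V=1+o(1)$, $\ \|V\|_{\mathrm{op}}\le2$, and $\|Vu-u\|_\infty\le\|u\|_\infty/4$ for all $u$. Let $\pi'$ be the probability measure with density $1/(Z\det V)$ relative to $\pi$. Its normalizing constant is $Z=1+o(1)$.

*The map.* Put $\tau'=\tau-2\beta$. Given $A$, the map $\Phi$ does the following.

1. Draw $\psi\sim\nu$, $\ Y\sim\mathrm{Ber}(w(\psi))$ and, independently, $V\sim\pi'$.
2. Add $\tau'V^{-1}\psi$ to the last column of $A$.
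3. For each column $j$, independently draw $y_j\in\mathbb R^r$ from the law of $V^{-1}g$, where $g\sim N(0,n^2I_r)$, conditioned on being congruent to that column modulo $\mathbb Z^r$.
4. Let $H$ be the matrix with columns $Vy_1,\dots,Vy_n$. Output $(x,Y)$, where $x$ lists the entries of $H/n^2$ and is padded with zeros to length $d$. If $\|x\|>1$, replace $x$ by $0$.

*The law of the output.* Let $\gamma$ be the density of an $r\times n$ matrix with independent $N(0,n^2)$ entries. The density of $V^{-1}g$ modulo $\mathbb Z^r$ has Fourier coefficients
$$\exp(-2\pi^2n^2\|V^{-\top}k\|^2)\le e^{-4n^2\|k\|^2},$$
so it equals $1\pm e^{-n^2}$ everywhere.

Under $U_0$, it follows that $H$ has density $(1\pm e^{-n})\gamma$ given $(\psi,Y,V)$. Taking $P=1$ in (4) gives $|\mathbb EY-v|\le\delta$. Also, $\gamma$ gives mass at most $e^{-n^2/5}$ to the event $\|H\|_F>n^2$. This proves the claims about $\mathcal D_0$.

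Under $U_s$, write $z=Hs$. Given $(\psi,Y,V)$, the density of $H$ is
$$(1\pm e^{-n})\,\gamma(H)\,\chi\big(V^{-1}(z-\tau'\psi)\big).$$
Put $K(\xi)=\mathbb E_{V\sim\pi'}\,\chi(V^{-1}\xi)$. Up to factors $1\pm e^{-n}$, the density of $H$ and the part of it with $Y=1$ are
$$\rho(H)=\gamma(H)\,\mathbb E_\nu K(z-\tau'\psi),\qquad\rho_1(H)=\gamma(H)\,\mathbb E_\nu\big[w(\psi)K(z-\tau'\psi)\big].$$
Since $K\le(2\beta)^{-r}$, the mass of $\rho$ on $\|H\|_F>n^2$ is at most $e^{-n}$, by (3).

*The kernel.* Let $e$ be uniform on $[-\beta,\beta]^r$. For a test function $F$, changing variables produces a factor $\det V$, which cancels the one in $\pi'$:
$$\int FK=\frac1Z\sum_{k\in\mathbb Z^r}\mathbb E_e\,\mathbb E_{V\sim\pi}\,F\big(V(k+e)\big).$$
Write $K=K_0+K_1$, where $K_0$ is the contribution of $k=0$. Then $K_0$ has mass $1/Z$ and is supported on $\|\xi\|_\infty\le2\beta$, while $K_1$ is supported on $\|\xi\|_\infty\ge1/2$. We claim that
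$$|\partial^aK_1|\le n^{3r}(2n^2)^{|a|}\qquad\text{for }|a|\le n.\tag{5}$$

To see this, fix $u=k+e$ with $k\ne0$, and let $t=\|u\|_\infty\ge1/2$. Under $\pi$ the coordinates of $Vu$ are independent, and each contains $n+2$ independent summands that are uniform on $[-t/n^2,t/n^2]$. The density of one such summand is at most $n^2/(2t)$, and its derivative is a measure of total variation $n^2/t\le2n^2$. Put each derivative on a different summand. This shows that the density $\varphi_u$ of $Vu$ is $C^n$, with
$$|\partial^a\varphi_u|\le(2n^2)^{|a|}\big(n^2/(2t)\big)^r .$$
A point $\xi$ lies in the support of $\varphi_u$ only if $\tfrac45\|\xi\|_\infty\le t\le\tfrac43\|\xi\|_\infty$. For fixed $e$ and $\|\xi\|_\infty\ge1/2$, at most $(5\|\xi\|_\infty)^r$ vectors $k$ satisfy this. Summing over them gives at most $(4n^2)^r(2n^2)^{|a|}$. Averaging over $e$ and dividing by $Z$ proves (5).

*The distribution $\mathcal D_s$.* Define $W$ by $Wx=z/\tau$. Its rows have norm $n^{5/2}/\tau\le R^2$. Where $K_0$ contributes to $\rho$, we have $\|z\|_\infty\le\tau'+2\beta=\tau$, so $Wx\in Q$. Where $K_1$ contributes, we have $\|z\|_\infty\ge1/4$, so $\|Wx\|_\infty\ge R$.

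Put $p^*=w(Wx)$ on the first region and $p^*=v$ on the second. Let $\mathcal D_s$ have labels $\mathrm{Ber}(p^*)$ and inputs distributed as $\rho$, restricted to $\|x\|\le1$ and normalized. To compare $\mathcal D_s$ with $\Phi(U_s)$, it remains to bound $\int|\rho_1-p^*\rho|$.

On the first region, every contributing $\psi$ satisfies $\|Wx-\psi\|_\infty\le4\beta/\tau=\delta/L$. Hence $|\rho_1-p^*\rho|\le\delta\rho$ there.

On the second region,
$$\rho_1-v\rho=\gamma(H)\,\mathbb E_\nu\big[f(\psi)\,K_1(z-\tau'\psi)\big].$$
Let $P_z$ be the Taylor polynomial of degree $n-1$ of $\psi\mapsto K_1(z-\tau'\psi)$ at $0$. By (5),
$$\|P_z\|_R\le n^{3r}\sum_a\frac{(2n^2\tau R)^{|a|}}{a!}=n^{3r}e^{2r/n}\le2n^{3r}.$$
The remainder on $Q$ is at most $n^{3r}(2n^2\tau r)^n/n!\le n^{3r}2^{-n}$. So (4) gives $|\rho_1-v\rho|\le\gamma\,n^{3r}(2\delta+2^{-n})$.

Altogether the total variation distance is $O(n^{3r}\delta)$, which is at most $T^{-3}$ by (3).

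*The group.* Under $\gamma$ we have $z\sim N(0,n^3I_r)$. On $\|z\|_\infty\le\tau$, its density is $(1+o(1))(2\pi n^3)^{-r/2}$. Hence $\mu=(1+o(1))(2\pi n^3)^{-r/2}\ge n^{-2r}$. For the same reason, the values of $\psi$ that contribute to the group are weighted by $\nu$, up to a factor $1+o(1)$. Each of them satisfies $|p^*-v|\ge|f(\psi)|-\delta$. Therefore
$$\mathbb E|p^*-v|\ge(1-o(1))(\varepsilon-\delta)\mu-O(e^{-n})\ge0.9\,\varepsilon\mu .\qquad∎$$

*Proof of Theorem 3.* Distinct $s,s'\in\Sigma$ are linearly independent, so under $U_0$ the vectors $As$ and $As'$ are independent and uniform on $\mathbb T^r$. The functions $\chi(As)-1$ are therefore orthogonal in $L^2(U_0)$, with squared norms at most $(2\beta)^{-r}$.

For a query $q$, apply Bessel's inequality to the function $A\mapsto\mathbb E\,q(\Phi(A))$. Its means under $U_s$ and $U_0$ differ by more than $T^{-3}$ for at most $T^6(2\beta)^{-r}$ values of $s$. Combine this with Lemma 5 and (3). For any $T+1$ fixed queries, all but a fraction $o(1)$ of the $2^{n-1}$ secrets satisfy
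$$|\mathbb E_{\mathcal D_s}q-\mathbb E_{\mathcal D_0}q|\le5T^{-3}\quad\text{for each of these queries.}\tag{6}$$

(a) The queries $(Y-v)\mathbf 1_S(X)$, for $S\in\mathcal S$, have mean zero under $\mathcal D_0$. Choose $s$ satisfying (6) for them, and condition $\mathcal D_s$ on the group. The result is plain. The background contributes zero to each query, so the conditional means are at most $5T^{-3}/\mu\le1/T$ in absolute value. Thus the constant predictor $v$ is $(1/T)$-multi-calibrated, and its error is at least $0.9\,\varepsilon$.

(b) For a predictor $\hat p$, let $q_{\hat p}=(Y-v)\operatorname{sign}(\hat p(X)-v)$. This has mean zero under $\mathcal D_0$. Pointwise,
$$(p^*-v)\operatorname{sign}(\hat p-v)\ge|p^*-v|-2|\hat p-p^*| .$$
So if $\hat p$ is $(\varepsilon/4)$-accurate under $\mathcal D_s$, then by (3),
$$\mathbb E_{\mathcal D_s}q_{\hat p}\ge0.4\,\varepsilon\mu\ge n/T.\tag{7}$$
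Fix the algorithm's coins and answer each query by its mean under $\mathcal D_0$. This determines the queries and the output $\hat p$. By (6), for all but a fraction $o(1)$ of secrets these answers are valid for $\mathcal D_s$ and (7) fails. Averaging over the coins gives a secret on which the algorithm fails with probability $1-o(1)$.

(c) Take LWE in dimension $n-1$. Convert a sample $(a,b)$ to the row
$$\big((a+\xi)/q,\ (-b+\xi')/q+e'\big)\in\mathbb T^n,$$
where $(\xi,\xi')$ is uniform on $[0,1)^n$ and $e'$ is uniform on $[-\beta,\beta]$. A uniform sample gives a uniform row. For an LWE sample, let $s$ be the secret with a $1$ appended. The first $n-1$ coordinates of the row are uniform, and its inner product with $s$ is $e'+O(n2^{-(n-1)^{c_0}})$ modulo $1$, where the error term is independent of $e'$. Since $2^{(n-1)^{c_0}}=T^{\omega(1)}$ and $\beta\ge T^{-6}$, a matrix of $r$ such rows is within $T^{-3}$ of $U_s$.

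Apply $\Phi$ to these matrices and run the learner, stopping it and its output after $T$ steps. Estimate the mean of $q_{\hat p}$ from $\lceil T^2\rceil$ further samples, and accept if the estimate exceeds $n/(2T)$. The $O(T^2)$ samples are jointly within $o(1)$ of samples from $\mathcal D_s$ or $\mathcal D_0$. By (7) and Chebyshev's inequality, the test accepts LWE samples with probability at least $2/3-o(1)$, and uniform samples with probability $o(1)$.

Finally, the test has circuits of size $T^{O(1)}$. The draws of $(\psi,Y,V)$ do not depend on the input, so they can be hard-wired by averaging. Step 3 of $\Phi$ samples a wide discrete Gaussian on a coset of $V\mathbb Z^r$, which can be done efficiently [GPV]. The learner reads at most $T$ bits, so $\mathrm{poly}(T)$ bits of precision suffice throughout. This contradicts the assumption. ∎

## 4 Methods for Finding Certificates

Theorems 1 and 3 reduce a question about algorithms in dimension $d$ to a question about polynomials in $r$ variables. We now answer the latter in two general settings.

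### 4.1 Certificates of bounded degree

Let $\operatorname{sep}(w)$ be the least $k$ with the following property: for every $v$ and every finite subset of $\{w\ne v\}$, some polynomial $P$ of degree at most $k$ has $(w-v)P>0$ on that subset. If there is no such $k$, put $\operatorname{sep}(w)=\infty$.

**Theorem 6.** *Let $w:Q\to[0,1]$ be continuous.*

*(a) If $k<\operatorname{sep}(w)$, there is $\varepsilon>0$ such that $\Gamma(w,\varepsilon,R)\ge\varepsilon R^{k+1}$ for all $R$.*

*(b) If $k=\operatorname{sep}(w)<\infty$, then $\Gamma(w,\varepsilon,R)\le c_w(\varepsilon)R^k$ for a finite function $c_w$. If $w$ is also semialgebraic, one can take $c_w(\varepsilon)=\varepsilon^{-O_w(1)}$.*

*Proof.* (a) Take a level $v$ and a finite set that cannot be separated in degree $k$, and let $f=w-v$. By Gordan's theorem, some probability measure $\nu$ on this set has $\mathbb E_\nu[fP]=0$ whenever $\deg P\le k$. Put $\varepsilon=\mathbb E_\nu|f|/3>0$. Then $f$ has no $2\varepsilon$-certificate of degree at most $k$. By (1), truncating an $\varepsilon$-certificate of weight at most $\varepsilon R^{k+1}$ would produce one.

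(b) Suppose $f=w-v$ has no $(\varepsilon/2)$-certificate of degree at most $k$. Apply Lemma 4 with $M\to\infty$ and take a weak limit. This gives $\nu$ with $\mathbb E_\nu|f|\ge\varepsilon/2$ and $\mathbb E_\nu[fP]=0$ whenever $\deg P\le k$. By Carathéodory's theorem we may take $\nu$ finitely supported. Its atoms with $f\ne0$ then form a nonempty set that cannot be separated in degree $k$, a contradiction.

An $(\varepsilon/2)$-certificate for one level is an $\varepsilon$-certificate for all nearby levels. By compactness, there is a least finite $c(\varepsilon)$ such that every level has an $\varepsilon$-certificate with degree at most $k$ and $\|P\|_1\le c(\varepsilon)$. Such a certificate has $\|P\|_R\le c(\varepsilon)R^k$. If $w$ is semialgebraic, then so is $c$, by the Tarski–Seidenberg theorem. A semialgebraic function of $1/\varepsilon$ grows at most polynomially [BCR, §2.6]. ∎

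*Remark (examples).* A continuous monotone function of a ratio $A/D$, with $D>0$ on $Q$, has $\operatorname{sep}\le\max(\deg A,\deg D)$: use $\pm(A-tD)$. A univariate head with $k+1$ monotone pieces has $\operatorname{sep}\le k$. This covers the single-index ReLU models of [BDDZ] on bounded inputs, with no symmetry or non-degeneracy assumption.

In the other direction, suppose $\operatorname{sep}(w)<\infty$. A limit of normalized separating polynomials gives, for each $v$, a nonzero polynomial $P$ with $(w-v)P\ge0$ on $Q$. So the common boundary of $\{w>v\}$ and $\{w<v\}$ lies in an algebraic hypersurface. This fails for $w=(2+z_2-\ell(z_1))/3$, where $\ell$ is the logistic function, so that head has $\operatorname{sep}=\infty$. The head $(1+\min(z_1,z_2))/2$ also has $\operatorname{sep}=\infty$, as in [MP]. Indeed, at $v=1/2$ the polynomial would vanish to odd order along $z_2=0$, and so would change sign across the negative half of that line too.

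### 4.2 Certificates for semialgebraic architectures

A *semialgebraic architecture* is a continuous semialgebraic function $F(z,\theta)$ of the features $z\in\mathbb R^r$ and the parameters $\theta\in\mathbb R^p$. Any fixed network built from affine maps, ReLUs, products of units, max-pooling, and layer normalization with a positive stabilizer is an example. In this subsection constants may depend on $F$.

**Theorem 7.** *Let $F$ be a semialgebraic architecture. Let $\|\theta\|\le L$ with $L\ge2$, and let $u:\mathbb R\to[0,1]$ be nondecreasing and $1$-Lipschitz. Then the head $w=u(F(\cdot,\theta))$ satisfies*
$$\Gamma(w,\varepsilon,R)\le\exp\big(\log^{O(1)}(RL/\varepsilon)\big).$$

Rational approximation gives a polynomial with the right sign outside a thin neighborhood of a level set. This is not yet a certificate, because inside that neighborhood it may be very large and of the wrong sign. We add several such polynomials of increasing precision. Each is damped where it may be wrong, and is large enough to overrule the mistakes of the earlier ones.

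We use three facts from [BCR, §§2.6–2.7].

- An open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities.
- A continuous semialgebraic function on Euclidean space grows at most polynomially.
- If $f$ and $\phi$ are two such functions and $f$ vanishes wherever $\phi$ does, then $f^N=h\phi$ for some $N$ and some such function $h$.

*Proof.* Let $\Lambda=\log(RL/\varepsilon)$. If $v\notin w(Q)$, one of the constants $\pm1$ is a certificate. Otherwise $v=u(t)$ for some $t\in F(Q,\theta)$, and $|t|\le L^{O(1)}$. Put $f=F(\cdot,\theta)-t$. At each point, $w-v$ equals $f$ times a number in $[0,1]$. So it suffices to find a certificate for $f$.

Apply the first fact to the sets $\{F>t\}$ and $\{F<t\}$, in the variables $(z,\theta,t)$. Then fix $\theta$ and $t$, and divide the defining polynomials by a common factor $L^{O(1)}$. We obtain $m=O(1)$ polynomials $y_1,\dots,y_m$ in $z$, of bounded degree and with $\|y_j\|_1\le1$. We also obtain families $\mathcal J_+$ and $\mathcal J_-$ of nonempty index sets such that
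$$\pm f(z)>0\iff\text{some }J\in\mathcal J_\pm\text{ has }y_j(z)>0\text{ for all }j\in J .$$
Let $\phi=\max_{J\in\mathcal J_+\cup\mathcal J_-}(\min_{j\in J}y_j)_+$. The other two facts, applied before fixing $(\theta,t)$, give
$$|f|\le D\,\phi^{1/N}\quad\text{on }Q,\qquad1\le D\le L^{O(1)},\quad N=O(1).\tag{8}$$

*Step 1: the right sign outside a margin.* For $0<\zeta\le1/4$ we construct a polynomial $q_\zeta$ with
$$fq_\zeta\ge|f|\quad\text{wherever }\phi\ge\zeta,\qquad\deg q_\zeta+\log(1+\|q_\zeta\|_1)=O(\log^2(1/\zeta)).$$
Following Newman [New], let
$$A(s)=\prod_{j=0}^{\lceil\log(4/\zeta)\rceil}(s+e^{-j})^{2\kappa},$$
where $\kappa$ is a large constant. For $s\in[\zeta/4,1]$, every ratio $|e^{-j}-s|/(e^{-j}+s)$ is at most $1$, and one of them is at most $1/2$. So $A(-s)\le4^{-\kappa}A(s)$.

Put $\vartheta(y)=A(s)/(A(s)+A(-s))$ with $s=y/2-\zeta/4$. For $y\in[-1,1]$ this lies in $[0,1]$. It is at most $4^{-\kappa}$ when $y\le0$, and at least $1-4^{-\kappa}$ when $y\ge\zeta$. Its denominator is at least $A(0)=e^{-O(\log^2(1/\zeta))}$. Wherever $\phi\ge\zeta$, the function
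$$\sum_{J\in\mathcal J_+}\prod_{j\in J}\vartheta(y_j)-\sum_{J\in\mathcal J_-}\prod_{j\in J}\vartheta(y_j)$$
has the sign of $f$ and absolute value at least $1/2$. Clearing denominators and rescaling gives $q_\zeta$.

*Step 2: damping.* Let $t_1\ge\dots\ge t_m$ be the numbers $|y_j(z)|$ in decreasing order. Let $E_i$ be the $i$-th elementary symmetric polynomial in $y_1^2,\dots,y_m^2$. On $Q$ we have $t_i^{2i}\le E_i\le2^mt_i^2$. For $i=1,\dots,m$ in turn, define
$$\lambda_i=1+\sum_{j<i}\|P_j\|_1,\qquad\eta_i=\Big(\frac{\varepsilon}{2D\lambda_i}\Big)^N,\qquad\zeta_i=2^{-m}\eta_i^{2i},\qquad P_i=\lambda_i\big(E_i/\eta_i^{2i}\big)^{N_i}q_{\zeta_i},$$
where $N_i=\lceil\log_2(2mD\lambda_i(1+\|q_{\zeta_i}\|_1)/\varepsilon)\rceil$. If $t_i<\zeta_i$, then $E_i/\eta_i^{2i}\le\zeta_i\le1/2$, and so $|fP_i|\le\varepsilon/(2m)$.

We claim that $P=\sum_iP_i$ is a certificate. Fix $z$ with $f(z)\ne0$. Then $\phi=t_a$ for some $a$. For each $i\ge a$, either $\phi\ge\zeta_i$ and $fP_i\ge0$, or $t_i\le\phi<\zeta_i$. In both cases $fP_i\ge-\varepsilon/(2m)$. The terms with $i<a$ together contribute at least $-(\lambda_a-1)|f|$. There are now two cases.

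- If $\phi\ge\eta_a$, then $E_a\ge\eta_a^{2a}$ and $\phi\ge\zeta_a$. So $fP_a\ge\lambda_a|f|$, and $fP\ge|f|-\varepsilon/2$.
- If $\phi<\eta_a$, then $\lambda_a|f|\le\varepsilon/2$ by (8). So $fP\ge|f|-\lambda_a|f|-\varepsilon/2\ge|f|-\varepsilon$.

Finally, $\deg P_i$ and $\log\lambda_{i+1}$ are polynomial in $\Lambda+\log\lambda_i$, and there are $O(1)$ steps. Hence $\|P\|_R\le R^{\deg P}\|P\|_1\le\exp(\Lambda^{O(1)})$. ∎

## 5 The Power of Random Scaffolding

We first restate the optimality theorem for ordinary networks and ordinary error, with no reference to a group. Let $w:\mathbb R^r\to\mathbb R$ be $L$-Lipschitz with $w(Q)\subseteq[0,1]$, for instance a network with any Lipschitz activations. Write $\sigma$ for the ReLU, and for $v\in[0,1]$ define
$$w_v=v+\sigma(w-v-b)-\sigma(v-w-b),\qquad b(z)=2L\sum_{i=1}^r\big(\sigma(z_i-1)+\sigma(-z_i-1)\big).$$
This adds $2r+2$ ReLUs to $w$. The function $w_v$ takes values in $[0,1]$, equals $w$ on $Q$, and equals $v$ when $\|z\|_\infty\ge2$.

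**Corollary 8.** *Assume LWE. Let $T\ge T_0$ and $R=(\log T)^C$, and suppose that $d\ge R$ and $T\ge LR^r/\varepsilon$. Suppose some algorithm running in time $T$ achieves*
$$\mathbb E|\hat p-p^*|\le\varepsilon R^{-r}/4$$
*under every input distribution, whenever $p^*(x)=w_v(Wx)$ for some $v$ and some $W$ with rows of norm at most $R^2$.*

*Then, with high probability, $(dT)^{O(1)}$ random halfspaces are $((dT)^{-O(1)},2\varepsilon)$-scaffolding for $p^*(x)=w(Wx)$. This holds for every $W$ with rows of norm at most $1$ and every input distribution.*

*Proof.* Every distribution in $\mathcal M(w,R)$ has $p^*(X)=w_{v_0}(WX)$ and $\mu\ge R^{-r}$. So the algorithm learns $\mathcal M(w,R)$ to accuracy $\varepsilon/4$. Theorem 3(c) then forces $\Gamma(w,\varepsilon,R)\le T^4$. Apply Theorem 1 with $M=2dT^4$. ∎

Next we locate the boundary of polynomial time.

**Corollary 9.** *Assume LWE, and fix a Lipschitz head $w$. If $\operatorname{sep}(w)=\infty$, no algorithm learns $\mathcal M(w,R)$ to accuracy $\varepsilon$ in time $c(\varepsilon)(dR)^K$, for any function $c$ and constant $K$. If $w$ is semialgebraic, then $\mathcal M(w,R)$ is learnable in time $\mathrm{poly}(dR/\varepsilon)$ if and only if $\operatorname{sep}(w)<\infty$. In that case multi-calibration on random halfspaces achieves this time.*

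*Proof.* For the first claim, let $K'=\lceil\max(2K,r)\rceil+1$, and take $\varepsilon$ from Theorem 6(a) with $k=4K'$. For large $d=R$, the number $T=R^{K'}$ meets the hypotheses of Theorem 3 and exceeds $c(\varepsilon/4)(dR)^K$. So no such algorithm exists. The remaining claims follow from Theorems 6(b) and 1. ∎

Semialgebraic heads on the hard side of this boundary are still far easier than the kernel bounds suggest. The next statement needs no hardness assumption.

**Corollary 10.** *Fix a semialgebraic architecture $F$, and let $L\ge2$. There is a collection of at most*
$$K=d^{O(1)}\exp\big(\log^{O_F(1)}(L/\varepsilon)\big)$$
*halfspaces that is $(1/K,\varepsilon)$-scaffolding, under every input distribution, for all models $p^*(x)=u(F(Wx,\theta))$. Here the rows of $W$ have norm at most $1$, $\|\theta\|\le L$, and $u:\mathbb R\to[0,1]$ is nondecreasing and $1$-Lipschitz. These models are learnable from Boolean outcomes in time $K^{O(1)}$.*

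*Proof.* Combine Theorems 7 and 1, with $R=2$ and $\varepsilon/2$ in place of $\varepsilon$. Then multi-calibrate. ∎

## 6 Conclusions and Future Directions

For the models studied here, scaffolding is as powerful as any other method of learning, up to a polynomial and assuming LWE. The sets need not depend on the data, and their cost is given by a convex problem in $r$ variables. Any super-polynomial benefit from learning a linear representation must therefore come from further assumptions about the population.

We mention two questions. First, for plain distributions we have determined the cost of fixed collections only. A data-dependent algorithm might extract information about $W$ from the inputs alone, and it would be useful to know for which heads this helps. Second, Theorem 7 does not cover hidden sigmoid or softmax units with large weights. Theorems 1 and 3 reduce the quasi-polynomial learnability of such heads to a bound on their scaffolding weight.

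## A More Proofs

### A.1 Proof of Lemma 2

The case $j=0$ uses the set $\mathcal X$, so let $1\le j\le G$. Let $\mathrm{He}_j(t)=\mathbb E(t+\mathrm iZ)^j$, with $Z\sim N(0,1)$, be the Hermite polynomial. For $g\sim N(0,I_d)$, Gaussian integration by parts in the direction $u$ gives
$$\mathbb E\,\frac{\mathrm{He}_j(g\cdot u)\,(g\cdot x)^j}{j!}=(u\cdot x)^j.\tag{9}$$

*Clipping.* Let $[t]$ denote $t$ clipped to $[-A,A]$, where $A=c\sqrt G$ for a large absolute constant $c$. Put $\Psi(s,t)=\mathrm{He}_j([s])\,[t]^j/j!$. Both $\Psi(g\cdot u,g\cdot x)$ and the integrand of (9) are bounded in absolute value by
$$\mathbb E_Z\big(|g\cdot u|+|g\cdot x|+|Z|\big)^{2j}/j! .$$
A standard Gaussian has $L^p$ norm at most $\sqrt p$, so this bound has $L^2$ norm at most $(36j)^j/j!\le100^G$. The two quantities differ with probability at most $4e^{-A^2/2}$. By Cauchy–Schwarz, for large $c$,
$$|\mathbb E\,\Psi(g\cdot u,g\cdot x)-(u\cdot x)^j|\le e^{-G}/4 .$$
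Moreover $|\Psi|\le(A+\sqrt j)^{2j}/j!\le e^{(A+\sqrt j)^2}=e^{O(G)}$. Since $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$, the function $\Psi$ is also $e^{O(G)}$-Lipschitz.

*Sampling.* By Markov's inequality, all $\|g_k\|\le B$ except with probability $d/B$. Take a $B^{-2}$-net of pairs $(u,x)$, of size at most $(3B^2)^{2d}$. By Hoeffding's inequality, the average $B^{-1}\sum_k\Psi(g_k\cdot u,g_k\cdot x)$ is within $e^{-G}/4$ of its mean, at all net points and for all $j$, except with probability
$$2G\,(3B^2)^{2d}\exp\big(-Be^{-O(G)}\big).$$
Since $d\le e^G$, the two failure probabilities sum to at most $e^{-G}$ when $C_2$ is large. Passing from the net to all pairs $(u,x)$ adds an error of $e^{O(G)}/B\le e^{-G}/4$.

*Passing to sets.* Fix $u$. Each function $t\mapsto\Psi(g_k\cdot u,t)$ is $e^{O(G)}$-Lipschitz, and is constant on each side of $[-A,A]\subseteq[-B,B]$. It is therefore within $e^{O(G)}/B\le e^{-G}/4$ of a step function whose jumps lie at multiples of $1/B$ in $[-B,B]$. Evaluated at $g_k\cdot x$, this step function is a combination of $\mathbf 1_{\mathcal X}$ and the $\mathbf 1_{S_{k,t}}$, with coefficients at most $e^{O(G)}$. Averaging over $k$ proves the lemma.

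The last estimate also tolerates an error of $1/B$ in $g_k\cdot x$. So the sets may be defined using $O(\log B)$ bits of each coordinate. ∎
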